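# Conditional quantiles with randomly truncated data and a misdated time origin: identification and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The origin of a left-truncated lifetime precedes the study and is often only recalled. The lifetime and the truncation time then carry the same error. We assume that this error has conditional mean zero, that truncation is independent, and that subjects are followed until failure. The error law and the truncation law are both unknown. For a generic class of light-tailed truncation laws, we prove that the conditional quantiles are identified unless the conditional survival functions solve a common convolution equation. Thus all lifetimes with tails heavier or lighter than exponential are identified, although a mixture of two exponentials is not. We give an exact criterion for finitely valued covariates and densities locally bounded away from zero. We then find the uniform minimax rate for bounded lifetimes with d covariates. Here the densities have s ≥ 2 derivatives, the truncation density is positive at zero, and the lifetime density is not flat at its right endpoint. The rate is that of complete data if and only if d > s. Without the endpoint condition, no uniform polynomial rate exists.

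*AMS subject classifications:* 62G05, 62G20

*Keywords:* Identifiability; Kernel; Measurement error; Minimax rate; Quantile function; Truncated data

## 1. Introduction

This paper deals with the conditional quantiles of a left-truncated lifetime whose time origin is reported with error.

Let $Y>0$ be a lifetime and $X$ a covariate in $\mathbb R^d$, with joint law $H$. Write $F(\cdot|x)$ for the conditional distribution function (df) of $Y$ and $S_x=1-F(\cdot|x)$. For $p\in(0,1)$, put
$$\xi_p(x)=\inf\{y:F(y|x)\ge p\}.$$
Let $T\ge0$ be the time from the origin to the start of the study. It is independent of $(X,Y)$ and has an unknown law $G$. A subject enters the sample only if $Y\ge T$.

The study measures the residual lifetime $R=Y-T$. It does not witness the origin, so $T$ is replaced by a reported value $Z$. We assume that $Z$ is integrable and that
$$\mathbb E[Z\mid X,Y,T]=T. \tag{1}$$
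The law of the error $Z-T$ is unknown and may depend on $(X,Y,T)$. For instance, remote dates may be recalled less precisely. We observe $(X,R,Z)$, and the reported lifetime $Z+R$ has the same error as $Z$.

With exact dates, the product-limit estimators of Lynden-Bell [8] were studied by Woodroofe [17]. Lemdani, Ould-Saïd and Poulin [5] used them to weight a kernel estimator of $\xi_p(x)$. They proved its asymptotic normality and a uniform rate which, for the best bandwidth, is $(\log n/n)^{2/(4+d)}$. This construction needs both $T$ and $Y$, and here neither is observed.

The biases caused by unknown onset dates were described by Brookmeyer and Gail [2]. Zhong and Cook [19] and McVittie et al. [10] treated misreported dates through parametric error models (see also [9]). Under stationary incidence [1], $G$ is known and the density of $R$ is proportional to the survival function, so complete follow-up makes the dates unnecessary. Without truncation, the problem is related to Kotlarski's lemma [4] and its developments by Li and Vuong [7] and Schennach [12]. Those arguments factorize a characteristic function, which truncation prevents. We know of no nonparametric identification result for misdated truncated data when both $G$ and the error law are unknown.

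Our aim is to determine when $\xi_p$ can be recovered, and how fast. Section 2 describes the model and Section 3 defines the estimator. Section 4 contains the assumptions and results, Section 5 gives examples, and the proofs are in Section 6.

## 2. Background for misdated truncation models

We write $\mathbb P,\mathbb E$ for the population, and $\mathbf P,\mathbf E$ for the law conditional on $Y\ge T$. The sample $(X_i,R_i,Z_i)_{1\le i\le n}$ is iid under $\mathbf P$, and $\alpha=\mathbb P(Y\ge T)$. A *model* consists of $H$, $G$ and a conditional law of $Z$ satisfying (1). Two models are *equivalent* if they give the same law to the observations.

Let $\mathcal M$ be the set of real measures $u$ on $[0,\infty)$ with $\int e^{\eta t}|u|(dt)<\infty$ for some $\eta>0$. We denote by $a_u$ the left endpoint of the support, by $tu$ the measure $t\,u(dt)$, and by $\hat u(z)=\int e^{-zt}u(dt)$ the Laplace transform. Densities are identified with their measures. For a bounded function $D$, put
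$$(u\star D)(r)=\int D(r+t)\,u(dt),\qquad r\ge0 .$$
We say that $u$ *annihilates* $D$ if $u\star D=0$ on $[0,\infty)$. With $*$ denoting ordinary convolution,
$$(u*u_1)\star D=u\star(u_1\star D),\qquad t(u*u_1)=(tu)*u_1+u*(tu_1),\qquad \widehat{tu}=-\hat u'. \tag{2}$$

If $a_G=0$, then $\alpha(x)=\mathbb P(Y\ge T|X=x)>0$, and (1) gives
$$\mathbf P(R>r|X=x)=\frac{(G\star S_x)(r)}{\alpha(x)},\qquad \mathbf E[Z\mathbf 1_{\{R>r\}}|X=x]=\frac{((tG)\star S_x)(r)}{\alpha(x)}. \tag{3}$$

Let $\mathcal G$ be the set of probability laws $G\in\mathcal M$ such that $a_G=0$ and $\hat G$ has no multiple zero in $\operatorname{Re}z>0$. Every nonincreasing density $g\in\mathcal M$ belongs to $\mathcal G$, because $z\hat g(z)=\int(1-e^{-zt})(-dg(t))$ has positive real part there.

The condition on zeros is also generic. For any law $G\in\mathcal M$, the mixture $(1-\theta)G+\theta\,\mathrm{Exp}(1)$ belongs to $\mathcal G$ for all but countably many $\theta\in(0,1)$. Indeed, a multiple zero makes $-\theta/(1-\theta)$ a critical value of $(1+z)\hat G(z)$.

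We use the following terms.

- $H$ is *identifiable* if, whenever a model with $(H,G)$ is equivalent to a model with $(\tilde H,\tilde G)$ and $G,\tilde G\in\mathcal G$, we have $\tilde S_x=S_x$ for almost every $x$. No restriction is put on $\tilde H$.
- $H$ is *mean-periodic* if some nonzero $u\in\mathcal M$ annihilates $S_x$ for almost every $x$. This is a half-line variant of the notion in [3].
- $S_x$ is of *Erlang type* if it is a polynomial times $e^{-\lambda y}$, with $\lambda>0$.

Finally, the *decay rate* is $\lambda(x)=\liminf_{y\to\infty}\{-y^{-1}\log S_x(y)\}\in[0,\infty]$. The abscissa of convergence of $\hat S_x$ is $-\lambda(x)$.

## 3. Quantile and distribution function estimators

For estimation we consider bounded lifetimes, and choose the time unit so that $Y\le1$. Fix integers $d\ge1$, $s\ge2$ and constants $L,\gamma>0$. Let $\|\cdot\|_s$ be the largest supremum norm of the partial derivatives of order at most $s$.

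We first estimate the density $g$ of $G$, up to a factor. For a function $\varphi$ on $[0,1]$, (1) gives
$$\Psi_\varphi(r):=\mathbf E\big[(R-r-Z)\varphi(R-r)\mathbf 1_{\{R>r\}}\big]=\frac1\alpha\iint_{t,t'\ge0}(t'-t)\varphi(t')g(t)f_Y(r+t+t')\,dt\,dt', \tag{4}$$
where $f_Y$ is the density of $Y$. By symmetry, $\Psi_\varphi=0$ when $\varphi$ is proportional to $g$.

Let $\Psi_{\varphi,n}$ be the empirical version of $\Psi_\varphi$, and let
$$\mathcal C=\{\varphi\in C^s[0,1]:\varphi(0)=1,\ \|\varphi\|_s\le L/\gamma\}.$$
We take $g_n\in\mathcal C$ minimizing $\sup_{r\ge0}|\Psi_{\varphi,n}(r)|$ to within $n^{-1/2}$. This is a convex problem. Let $\rho_n$ solve the Volterra equation
$$\rho_n+g_n'+g_n'*\rho_n=0\quad\text{on }[0,1]. \tag{5}$$
Resolvents of this kind are used in [15] for deconvolution with a known kernel.

Next we estimate the density $q$ of the observed pair $(X,R)$. As with tensor-product wavelets [11], the resolution in $x$ varies with the time scale. Put $\bar n=n/\log n$ if $d\ne s$, and $\bar n=n$ if $d=s$. Define
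$$\ell_j=2^{-j},\qquad h_j=(\bar n\ell_j^3)^{-1/(2s+d)},\qquad 0\le j\le J,$$
where $J$ is the largest integer with $\ell_J\ge\bar n^{-1/(2s+d+3)}$.

Given kernels $K$ on $\mathbb R^d$ and $k$ on $\mathbb R$, write $K_h=h^{-d}K(\cdot/h)$ and $k_\ell=\ell^{-1}k(\cdot/\ell)$. Let $\omega_0=k$ and $\omega_j=k_{\ell_j}-k_{\ell_{j-1}}$ for $j\ge1$. Set
$$q_n(x,y)=\frac1n\sum_{i=1}^n\sum_{j=0}^JK_{h_j}(X_i-x)\,\omega_j(R_i-y),$$
$$U_n(x,y)=q_n(x,y)+\frac1n\sum_{i=1}^nK_{h_0}(X_i-x)\,\rho_n(R_i-y)\mathbf 1_{\{R_i>y\}} .$$
The estimators are
$$F_n(y|x)=1-\frac{U_n(x,y)}{U_n(x,0)},\qquad \xi_{p,n}(x)=\inf\{y\ge0:F_n(y|x)\ge p\},$$
with $F_n(\cdot|x)=1$ if $U_n(x,0)\le0$.

## 4. Assumptions and main results

The identification results need only the framework of Section 2.

**Theorem 1.** *Consider two equivalent models with laws $(H,G)$ and $(\tilde H,\tilde G)$, where $G,\tilde G\in\mathcal G$.*

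*(i) If $H$ is not mean-periodic, then $\tilde G=G$ and $\tilde H=H$.*

*(ii) In all cases, $\tilde S_x=S_x$ for almost every $x$ such that $S_x$ has bounded support or is of Erlang type.*

**Corollary 1.** *$H$ is identifiable under either of the following conditions:*

*(a) for almost every $x$, either $\lambda(x)\in\{0,\infty\}$ or $F(\cdot|x)$ is a gamma law;*

*(b) the law of $\lambda(X)$ is not carried by a countable set.*

The next result shows that the exceptions in Theorem 1 are real.

**Theorem 2.** *Suppose that $X$ takes finitely many values, and that each $F(\cdot|x)$ has a density locally bounded away from zero on $[0,\infty)$. Then $H$ fails to be identifiable if and only if it is mean-periodic and some $S_x$ is not of Erlang type. In that case the failure occurs with two decreasing truncation densities.*

For the rates, let $\Omega\subset(0,1)^d$ be a closed cube with nonempty interior. Let $v$ be the density of $X$ and $S$ the marginal survival function of $Y$. Our assumptions are as follows.

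**A1** The pair $(X,Y)$ has a density $f$ vanishing outside $[0,1]^d\times[0,b]$, for some $b\le1$. On this box, $f$ is of class $C^s$ and $\|f\|_s\le L$.

**A2** For some integer $1\le\kappa\le s-1$, the left derivatives of $S$ satisfy $S^{(j)}(b)=0$ for $j<\kappa$ and $|S^{(\kappa)}(b)|\ge\gamma$.

**A3** On $[0,1]$, $G$ has a density $g\in C^s$ with $\|g\|_s\le L$ and $g(0)\ge\gamma$.

**A4** $\mathbb E[(Z-T)^2|X,Y,T]\le L$.

**A5** For $x\in\Omega$ and $|y-\xi_p(x)|\le\gamma$, we have $v(x)\ge\gamma$ and $f(y|x)\ge\gamma$.

**A6** The kernels are Lipschitz, compactly supported and integrate to one. The moments of $K$ of orders $1,\dots,s-1$ vanish. The kernel $k$ is supported in $[0,1]$ and its moments of orders $1,\dots,s$ vanish.

**Remark 1.** Assumption A2 holds with $\kappa=1$ when $f_Y(b)\ge\gamma$. Assumption A5 implies $\gamma\le\xi_p(x)\le b-\gamma$. The estimator uses $s$ and $L/\gamma$, but not $b$, $\kappa$, $G$ or the error law. Unlike [5], we need no gap between the left endpoints of $T$ and $Y$. On the other hand, [5] needs neither bounded lifetimes, nor A2, nor A3.

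Let $\mathcal P$ be the set of models satisfying A1–A5, and put
$$\psi_n=\begin{cases}(\log n/n)^{(s+1)/(2s+d+3)},&d<s,\\ n^{-1/3}\log n,&d=s,\\ (\log n/n)^{s/(2s+d)},&d>s.\end{cases}$$

**Proposition 1.** *Under A6, there is a constant $M$ such that*
$$\sup_{\mathcal P}\mathbf P\Big(\sup_{x\in\Omega}\ \sup_{0\le y\le b-\gamma/2}|F_n(y|x)-F(y|x)|>M\psi_n\Big)\to0 .$$

In the two lower bounds below, $L$ is large enough and $\gamma$ small enough, depending on $s$ and $p$. The infimum is over all estimators $\xi_n^\circ$.

**Theorem 3.** *Under A6, there are constants $M,c>0$ such that*
$$\sup_{\mathcal P}\mathbf P\Big(\sup_\Omega|\xi_{p,n}-\xi_p|>M\psi_n\Big)\to0,\qquad \liminf_{n\to\infty}\ \inf_{\xi_n^\circ}\sup_{\mathcal P}\mathbf P\Big(\sup_\Omega|\xi_n^\circ-\xi_p|\ge c\psi_n\Big)\ge\frac12 .$$
*The lower bound holds even if $G$ is known to be uniform on $[0,1]$ and $Z-T$ is known to be an independent standard normal variable.*

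**Remark 2.** For $d>s$, $\psi_n$ is the usual rate for complete data [13]. Take $s=2$, the smoothness assumed in [5]. With one covariate, misdating lowers the exponent from $2/5$ to $3/8$. With two, it costs a factor $(\log n)^{2/3}$. With three or more, the rate of [5] is retained.

**Theorem 4.** *Let $\mathcal P'$ be the set of models satisfying A1 and A3–A5. There is $c>0$ such that, for every $x\in\Omega$,*
$$\liminf_{n\to\infty}\ \inf_{\xi_n^\circ}\sup_{\mathcal P'}\mathbf P\Big(|\xi_n^\circ(x)-\xi_p(x)|\ge c(\log n)^{-8s-20}\Big)\ge\frac12 .$$

**Remark 3.** Thus A2 cannot simply be dropped. We do not claim that the power of $\log n$ is sharp. For unbounded lifetimes we prove identification only, and follow-up that stops at a fixed time is not covered.

## 5. Examples

### 5.1. Identified lifetimes

Bounded, Gompertz and truncated normal lifetimes have decay rate $\infty$. Lognormal, log-logistic and Pareto lifetimes have decay rate $0$. A Weibull law has one of these two rates unless it is exponential. Corollary 1(a) covers all these families and the gamma family, with parameters depending arbitrarily on $x$. The statistician need not know the family.

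Now let $S_x(y)=S_0(\theta(x)y)$ or $S_x(y)=S_0(y)^{\theta(x)}$, where $\theta(X)>0$ has a continuous law. Then $\lambda(x)$ is $\theta(x)$ times the decay rate of $S_0$, so (a) or (b) applies. Hence accelerated failure time and proportional hazards laws with a continuous covariate effect are identifiable for every baseline.

### 5.2. An unidentified lifetime

Take no covariate and $S(y)=\pi_1e^{-y}+\pi_2e^{-2y}$, with $\pi_1,\pi_2>0$. The equations (3) reveal the products $\pi_j\hat G(j)$ up to a common factor, and $\hat G'/\hat G$ at the points $1$ and $2$. They do not reveal $\hat G(2)/\hat G(1)$, which is needed to recover the weights. This law is mean-periodic, and Theorem 2 shows that it is not identifiable. By Section 5.1, a continuous covariate effect restores identification.

## 6. Auxiliary results and proofs

### 6.1. Identification

We use four classical facts; see [6] for F1 and F2, and [16, Ch. II] for F3.

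**F1** (Krein) An entire function that is a quotient of bounded analytic functions in each of two complementary half-planes is of exponential type.

**F2** (Titchmarsh) For nonzero measures with supports bounded on the left, $a_{u*u_1}=a_u+a_{u_1}$.

**F3** (Pringsheim–Landau) If the Laplace transform of a nonnegative function has a finite abscissa of convergence, that real point is a singularity.

**F4** If $u$ is a finite measure on $[0,\infty)$ and $\hat u(z)=O(e^{-az})$ as $z\to+\infty$, then $u$ vanishes on $[0,a)$. Indeed, the Phragmén–Lindelöf principle in two quadrants bounds $e^{az}\hat u(z)$ on the right half-plane, and the Paley–Wiener theorem applies.

The first lemma adapts the Carleman transform argument for mean-periodic functions [3].

**Lemma 1.** *Let $D$ be bounded and right-continuous on $[0,\infty)$, with limit zero at infinity. Let $u\in\mathcal M$ be nonzero.*

*(a) For some $\eta>0$, the function $\hat u(-z)\hat D(z)-\widehat{u\star D}(z)$, $0<\operatorname{Re}z<\eta$, extends to a bounded analytic function on $\operatorname{Re}z<\eta$.*

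*(b) If $u$ annihilates $D$, then $\hat D$ extends meromorphically to $\mathbb C$. A pole of order $j$ at $-\lambda$ requires that $\operatorname{Re}\lambda>0$ and that $\hat u$ vanish to order at least $j$ at $\lambda$. If there is no pole, then $D=0$ on $[a_u,\infty)$.*

*(c) If $G\in\mathcal G$ and both $G$ and $tG$ annihilate $D$, then $D=0$.*

**Proof.** Choose $\eta$ with $\int e^{2\eta t}|u|(dt)<\infty$. Extend $D$ by zero to the negative axis, so that $u\star D$ is defined on $\mathbb R$. For $r<0$, we have $|(u\star D)(r)|\le Ce^{2\eta r}$. By Fubini's theorem, the function in (a) equals $N(z)=\int_{-\infty}^0e^{-zr}(u\star D)(r)\,dr$. This proves (a).

If $u$ annihilates $D$, then $N(z)/\hat u(-z)$ is the required extension. There is no pole on the imaginary axis, because $\sigma\int e^{-\sigma y}|D(y)|\,dy\to0$ as $\sigma\downarrow0$.

If there is no pole at all, F1 applies to the half-planes bounded by $\operatorname{Re}z=\eta/2$. The Paley–Wiener theorem, applied to $e^{-y}D(y)$, then shows that $D$ has bounded support. If $D\ne0$, let $b_D$ be the right endpoint of its support. By F2, the support of $u\star D$ on $\mathbb R$ has right endpoint $b_D-a_u$. Hence $b_D\le a_u$, which proves (b).

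In (c), a pole would give a multiple zero of $\hat G$ in the right half-plane. So there is none, and (b) applies with $a_G=0$. ∎

**Proof of Theorem 1.** Both covariate laws have the same null sets as the observed one. By (3) and right-continuity, for almost every $x$ there is $c_x>0$ such that
$$G\star S_x=c_x\,\tilde G\star\tilde S_x,\qquad (tG)\star S_x=c_x\,(t\tilde G)\star\tilde S_x. \tag{6}$$
Apply $t\tilde G$ to the first equation and $\tilde G$ to the second, and subtract. By (2), the measure $u=G*(t\tilde G)-(tG)*\tilde G$ satisfies
$$u\star S_x=0,\qquad \hat u=-\hat G^2\,\big(\hat{\tilde G}/\hat G\big)'. \tag{7}$$
This elimination is a half-line form of the logarithmic derivative identity in [7,12] and of the cross-relation in [18].

(i) Here $u=0$, so $\hat{\tilde G}/\hat G$ is constant and $\tilde G=G$. By (6) and Lemma 1(c), $S_x=c_x\tilde S_x$. Evaluation at zero gives $c_x=1$. Dividing the observed covariate law by $\alpha(x)$ and normalizing recovers the law of $X$, so $\tilde H=H$.

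(ii) We may assume $u\ne0$. Suppose first that $S_x$ has a finite right endpoint $b$. Lemma 1(b) gives $a_u\ge b$. For $0<\theta<b/2$ and $z>0$, we have $\hat G(z)\ge G([0,\theta])e^{-\theta z}$. So (7) yields
$$\big(\hat{\tilde G}/\hat G\big)'(z)=O\big(e^{-(b-2\theta)z}\big),\qquad z\to+\infty.$$
The ratio therefore has a limit $c$, and $\hat{\tilde G}-c\hat G=O(e^{-(b-2\theta)z})$. By F4, $\tilde G=cG$ on $[0,b)$.

By (6), $\tilde G\star\tilde S_x$ vanishes at $b$. Since $a_{\tilde G}=0$, this forces $\tilde S_x(b)=0$. Thus $G$ annihilates $S_x-cc_x\tilde S_x$, which has bounded support. It vanishes by Lemma 1(b), and evaluation at zero gives $\tilde S_x=S_x$.

Suppose next that $S_x(y)=P(y)e^{-\lambda y}$, with $P$ of degree $j-1$. Then $\hat u$ vanishes to order at least $j$ at $\lambda$. Put $c=\hat{\tilde G}(\lambda)/\hat G(\lambda)$. By (7), $\hat{\tilde G}-c\hat G$ vanishes to order at least $j+1$ there. Hence $\tilde G-cG$ and $t(\tilde G-cG)$ annihilate $S_x$. By (6), $\tilde G$ and $t\tilde G$ annihilate $S_x-cc_x\tilde S_x$, and Lemma 1(c) concludes the proof. ∎

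**Proof of Corollary 1.** By Theorem 1(i), we may assume that some $u\ne0$ annihilates almost every $S_x$. If such an $S_x$ has unbounded support, Lemma 1(b) shows that $\hat S_x$ is meromorphic and not entire. Then $\lambda(x)<\infty$, and $-\lambda(x)$ is a pole by F3. Therefore
$$0<\lambda(x)<\infty,\qquad \hat u(\lambda(x))=0. \tag{8}$$
Since $\hat u$ has countably many zeros, (b) is impossible. A gamma law with non-integer shape has a non-meromorphic transform. So under (a), almost every $S_x$ has bounded support or is of Erlang type, and Theorem 1(ii) applies. ∎

**Proof of Theorem 2.** Theorem 1 shows that the stated condition is necessary for failure. Conversely, let $u\ne0$ annihilate all the $S_x$. Let $\lambda$ be the smallest decay rate among those not of Erlang type. By (8), $\lambda$ is a positive zero of $\hat u$, say of order $j$.

*Separating the pole.* Write
$$S_x(y)=P_x(y)e^{-\lambda y}+D_x(y),$$
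where $P_x$ is a polynomial of degree less than $j$ and $\hat D_x$ is regular at $-\lambda$. If $P_x\ne0$, our choice of $\lambda$ gives $\lambda(x)=\lambda$. The leading coefficient of $P_x$ is then positive, because $\hat S_x>0$ on $(-\lambda,\infty)$.

The function $t\mapsto-\int_{(t,\infty)}e^{-\lambda(t'-t)}u(dt')$ belongs to $\mathcal M$ and has transform $\hat u(z)/(z-\lambda)$. Repeating this division gives a function $u_1\in\mathcal M$ with $\hat u_1=\hat u/(z-\lambda)^j$, so that $\hat u_1(\lambda)\ne0$. In the sense of distributions on $(0,\infty)$,
$$(-d/dr-\lambda)^j(u_1\star D_x)=u\star D_x=0.$$
Thus the continuous function $u_1\star D_x$ is a polynomial times $e^{-\lambda r}$. Its transform is regular at $-\lambda$ by Lemma 1(a), so $u_1\star D_x=0$.

*The two truncation laws.* Let $g(t)=\eta e^{-\eta t}$, with $\int e^{\eta t}|u_1|\,dt<\infty$. The functions $t^ie^{-\lambda t}$ are linearly independent on $(0,1)$. We can therefore choose $\chi_0\in C_c^\infty(0,1)$ so that, for $\chi=u_1*u_1*\chi_0$, the difference $\hat\chi-\hat g$ vanishes to order at least $j+1$ at $\lambda$.

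By (2), $\chi$ and $t\chi$ annihilate every $D_x$. Also, $\chi-g$ and $t(\chi-g)$ annihilate every $P_xe^{-\lambda y}$. Put
$$g^\circ=g-\varepsilon\chi,\qquad S_x^\circ=D_x+(1-\varepsilon)^{-1}P_xe^{-\lambda y}.$$
Then
$$g^\circ\star S^\circ_x=g\star S_x,\qquad (tg^\circ)\star S_x^\circ=(tg)\star S_x. \tag{9}$$

Since $|\chi|+|\chi'|\le Ce^{-\eta t}$, the function $g^\circ$ is positive and decreasing for small $\varepsilon>0$. Moreover,
$$-(S_x^\circ)'=f(\cdot|x)+\frac{\varepsilon}{1-\varepsilon}(\lambda P_x-P_x')e^{-\lambda y}.$$
The last term is nonnegative outside a compact set, so the sum is positive for small $\varepsilon$.

Take $\tilde G$ proportional to $g^\circ$, and $\tilde{\mathbb P}(X=x,Y>y)$ proportional to $\mathbb P(X=x)S_x^\circ(y)$. At a value $x$ used to define $\lambda$, we have $\tilde S_x\ne S_x$, because $P_x\ne0$ and $S_x$ is not of Erlang type.

*The errors.* By (9), the two models have the same observed law of $(X,R)$ and the same conditional mean $m(X,R)=\mathbf E[T|X,R]$. Given $(X,R)$, draw $T$ and $\tilde T$ independently from their conditional laws in the two models. Set
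$$Z=T+\tilde T-m(X,R).$$
Then $\mathbf E[Z|X,R,T]=T$ and $\mathbf E[Z|X,R,\tilde T]=\tilde T$. Let unsampled subjects report their date exactly. Both models satisfy (1), and they are equivalent. ∎

### 6.2. Upper bounds

From now on, constants depend only on $s,d,p,L,\gamma,\Omega$ and the kernels. Stochastic orders are uniform over $\mathcal P$. In this subsection, measures and convolutions are restricted to $[0,1]$, which does not change their action on functions supported in $[0,b]$. By A1 and A3, $\alpha$ is bounded below. Hence $\beta=g(0)/\alpha$ is bounded above and below.

**Lemma 2.** *(a) On $[0,b]$, the convolution of two $C^s$ functions is $C^{s+1}$, and that of three is $C^{s+2}$. The resulting norms are bounded in terms of the original ones.*

*(b) The measures $\delta_0+\sigma(t)dt$, with $\sigma$ bounded, form a group under convolution on $[0,1]$. The density $\rho$ of the inverse satisfies $\|\rho\|_\infty\le\|\sigma\|_\infty e^{\|\sigma\|_\infty}$. If $\sigma\in C^1$, then $\|\rho\|_1$ is bounded in terms of $\|\sigma\|_1$, these being $C^1$ norms.*

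**Proof.** The formula $(f_1*f_2)'=f_1(0)f_2+f_1'*f_2$ shows by induction that each $C^j$ is stable under convolution. Part (a) then follows from
$$(f_1*f_2)''=f_1(0)f_2'+f_2(0)f_1'+f_1'*f_2',\qquad (f_1*f_2*f_3)'=(f_1*f_2)'*f_3 .$$
For (b), use the series $\rho=\sum_{j\ge1}(-\sigma)^{*j}$, whose $j$th term is bounded by $\|\sigma\|_\infty^j/(j-1)!$. The last claim follows from $\rho=-\sigma-\sigma*\rho$. ∎

For $\varphi\in\mathcal C$, put $\mu_\varphi=\delta_0+\varphi'(t)dt$, so that $\varphi=1*\mu_\varphi$. Let $g_0=g/g(0)\in\mathcal C$ and $\bar F_x(y)=\int_y^\infty f(x,t)\,dt$. Then
$$q(x,\cdot)=\alpha^{-1}g\star f(x,\cdot)=\beta\,\mu_{g_0}\star\bar F_x. \tag{10}$$
By (5), $\mu_{g_n}^{-1}=\delta_0+\rho_n(t)dt$. Define $W_n=\mu_{g_0}*\mu_{g_n}^{-1}$. By Lemma 2, $W_n-\delta_0$ has a uniformly bounded density.

We shall also use the following identity, valid for $\varphi\in C^1[0,1]$, $R\le1$ and $r\ge0$:
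$$\varphi(R-r)\mathbf 1_{\{R>r\}}=\varphi(0)\mathbf 1_{\{R>r\}}+\int_0^1\varphi'(t)\mathbf 1_{\{R>r+t\}}\,dt. \tag{11}$$

**Lemma 3.** *Under A1 and A3–A5,*
$$\|(tW_n)\star S\|_\infty=O_{\mathbf P}\big(n^{-(s+1)/(2s+4)}\big)=o_{\mathbf P}(\psi_n).$$

**Proof.** The empirical means of $\mathbf 1_{\{R>r\}}$ and $Z\mathbf 1_{\{R>r\}}$ have expected uniform deviation at most $Cn^{-1/2}$. To see this, symmetrize, order the sample by $R$, and apply Doob's inequality to the sums of random signs, using A4.

By (11), it follows that $\sup_{\mathcal C}\|\Psi_{\varphi,n}-\Psi_\varphi\|_\infty=O_{\mathbf P}(n^{-1/2})$. Since $\Psi_{g_0}=0$, the definition of $g_n$ gives $\|\Psi_{g_n}\|_\infty=O_{\mathbf P}(n^{-1/2})$.

Formula (4) reads
$$\Psi_\varphi=\beta\,[(t\varphi)*g_0-\varphi*(tg_0)]\star f_Y .$$
In the variable $b-r$, this is a difference of triple convolutions. By Lemma 2(a), $\|\Psi_\varphi\|_{s+2}\le C$ on $[0,b]$. The Landau–Kolmogorov interpolation inequality then gives
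$$\|\Psi_{g_n}'\|_\infty\le C\|\Psi_{g_n}\|_\infty^{(s+1)/(s+2)}.$$

Since $g_0=g_n*W_n$, (2) shows that $\Psi_{g_n}=-\beta\,(g_n*g_n*tW_n)\star f_Y$. As $1\star f_Y=S$ and $(1\star D)'=-D$, we get
$$\Psi_{g_n}'=\beta\,(\mu_{g_n}*\mu_{g_n}*tW_n)\star S .$$
Applying $\mu_{g_n}^{-1}$ twice proves the first bound. The second follows from $\psi_n\ge(\log n/n)^{(s+1)/(2s+4)}$. ∎

Lemma 3 controls $tW_n$, whereas the estimator depends on $W_n$. The next lemma passes from one to the other with no loss of order, up to a constant factor that cancels in $F_n$.

**Lemma 4.** *Assume A1, A2 and A5. Let $W=\delta_0+w(t)dt$ with $\|w\|_\infty\le C$ and $\|(tW)\star S\|_\infty\le\varepsilon$. If $\varepsilon$ is small enough, there is $c\in[1/2,2]$ such that*
$$\sup_x\ \sup_{0\le y\le b-\gamma/2}|(W\star\bar F_x)(y)-c\bar F_x(y)|\le C\varepsilon .$$

**Proof.** We first check that $\bar F_x^{(j)}(b)=0$ for all $x$ and all $j<\kappa$. If the derivatives of lower order vanish, then $(-1)^j\bar F^{(j)}_x(b)\ge0$. This function of $x$ is continuous and has integral $(-1)^jS^{(j)}(b)=0$, so it vanishes too.

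Let $\pi(y)=(b-y)_+^\kappa/\kappa!$. Taylor's formula at $b$ gives $\bar F_x=\nu_x\star\pi$, where
$$\nu_x=\tau_x\delta_0+\sigma_x(t)dt,\qquad \tau_x=(-1)^\kappa\bar F_x^{(\kappa)}(b),\qquad \sigma_x(t)=(-1)^{\kappa+1}\bar F_x^{(\kappa+1)}(b-t)$$
on $[0,b]$. Since $\kappa\le s-1$, the quantities $\tau_x,\sigma_x,\sigma_x'$ are bounded.

Integrating over $x$ gives $S=\nu\star\pi$, where $\nu$ has an atom of at least $\gamma$ at zero. By Lemma 2(b), $\nu$ has a bounded inverse. Hence
$$e(z):=((tW)\star\pi)(b-z)$$
satisfies $|e|\le C\varepsilon$ on $[0,b]$.

Now put
$$E(z)=\int_{[0,z]}\frac{(z-t)^{\kappa+1}}{(\kappa+1)!}\,W(dt).$$
Then $E'(z)=(W\star\pi)(b-z)$. Writing $t=z-(z-t)$ gives
$$zE'(z)-(\kappa+1)E(z)=e(z). \tag{12}$$

Let $\Lambda(z)=(\kappa+1)!\,E(z)/z^{\kappa+1}$ and $c=\Lambda(b)$. By (12), $|\Lambda'(z)|\le C\varepsilon z^{-\kappa-2}$, so $|\Lambda(z)-c|\le C\varepsilon z^{-\kappa-1}$. We also have $|\Lambda(z)-1|\le Cz$. Choosing first $z$ and then $\varepsilon$ small shows that $c\in[1/2,2]$.

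The function $E_c(z)=E(z)-cz^{\kappa+1}/(\kappa+1)!$ therefore satisfies $|E_c|\le C\varepsilon$. It also solves (12), so $|E_c'(z)|\le C\varepsilon/z$. Applying $\nu_x$ and integrating by parts, we obtain
$$(W\star\bar F_x-c\bar F_x)(b-z)=\tau_xE_c'(z)+\sigma_x(0)E_c(z)+\int_0^z\sigma_x'(t)E_c(z-t)\,dt .$$
This is $O(\varepsilon)$ for $z\ge\gamma/2$. ∎

We turn to the kernel terms. Put
$$a_j=\ell_jh_j^s=\bar n^{-s/(2s+d)}\ell_j^{(d-s)/(2s+d)},\qquad V_n=\sum_{j=0}^J(h_j^d\ell_j)^{-1}=\bar n\sum_{j=0}^Ja_j^2 .$$
We have $h_0\le\dots\le h_J\le\ell_J$ and $J\asymp\log n$. The sequence $(a_j)$ is geometric, and constant when $d=s$. In all three cases,
$$\sum_ja_j\asymp\psi_n,\qquad \ell_J^{s+1}\asymp a_J,\qquad \frac{V_n\log n}{n}\asymp\psi_n^2. \tag{13}$$
Define $Q(x,r)=\int_r^\infty q(x,t)\,dt$ and $Q_n(x,r)=n^{-1}\sum_iK_{h_0}(X_i-x)\mathbf 1_{\{R_i>r\}}$.

**Lemma 5.** *Under A1, A3, A5 and A6, there is $M$ such that, with probability tending to one uniformly,*
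$$\sup_{x\in\Omega}\Big(\sup_{0\le y\le b-\gamma/2}|q_n-q|(x,y)+\sup_{r\ge0}|Q_n-Q|(x,r)\Big)\le M\psi_n .$$

**Proof.** By (10), the $x$-derivatives of $q$ of order at most $s$ are bounded and Lipschitz in $r\in[0,\infty)$. By Taylor's formula, the function
$$B_h(x,r)=\int K(x')q(x+hx',r)\,dx'-q(x,r)$$
is bounded by $Ch^s$ and has Lipschitz constant $Ch^s$ in $r$. Since the $\omega_j$ telescope,
$$\mathbf Eq_n(x,y)=\int k_{\ell_J}(r-y)q(x,r)\,dr+\sum_j\int\omega_j(r-y)B_{h_j}(x,r)\,dr .$$
By (10) and Lemma 2(a), $q(x,\cdot)$ is bounded in $C^{s+1}[0,b]$. So the first term is $q(x,y)+O(\ell_J^{s+1})$. For $j\ge1$, $\omega_j$ has integral zero and is supported in $[0,2\ell_j]$. Hence the $j$th term of the sum is $O(a_j)$, as it also is for $j=0$. By (13), the bias is $O(\psi_n)$.

The contribution of one observation to $nq_n$ is bounded by $CV_n$. Its second moment is at most
$$C\sum_{i\le j}\int|K_{h_i}K_{h_j}|\int|\omega_i\omega_j|\le C\sum_{i\le j}h_j^{-d}\ell_i^{-1}\le CV_n .$$
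By Bernstein's inequality and (13), for large $n$ a deviation greater than $M\psi_n$ at a given point has probability at most $2n^{-M^2/C}$. The Lipschitz constant of $q_n$ is polynomial in $n$. A union bound on a grid of polynomial size therefore gives the result for $q_n$.

For $Q_n$, the bias is $O(a_0)$, and the summands and their second moments are $O(h_0^{-d})=O(V_n)$. The same argument applies. Between grid points in $r$, use monotonicity after splitting $K$ into its positive and negative parts. ∎

**Proof of Proposition 1.** By Lemma 2(b), $\rho_n$ and $\rho_n'$ are uniformly bounded. With probability tending to one, Lemma 5, (10) and (11) give
$$U_n(x,y)=(\mu_{g_n}^{-1}\star q(x,\cdot))(y)+O(\psi_n)=\beta\,(W_n\star\bar F_x)(y)+O(\psi_n),$$
uniformly over the stated range. By Lemmas 3 and 4, this equals $\beta c_nv(x)S_x(y)+O(\psi_n)$, with $c_n\in[1/2,2]$. Divide by the value at $y=0$ and use $v\ge\gamma$. ∎

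**Proof of the upper bound in Theorem 3.** Let $\Delta=M\psi_n$ bound the error in Proposition 1, with $\Delta\le\gamma^2/4$. By A5, $F_n(y|x)<p$ for all $0\le y\le\xi_p(x)-2\Delta/\gamma$. Likewise, $F_n(y|x)>p$ at $y=\xi_p(x)+2\Delta/\gamma\le b-\gamma/2$. Hence $|\xi_{p,n}(x)-\xi_p(x)|\le2\Delta/\gamma$ on $\Omega$. ∎

### 6.3. Lower bounds

**Proof of the lower bound in Theorem 3.** Take $G$ uniform on $[0,1]$ and $Z-T$ independent with the standard normal density $\phi$. The reference model has $f=1$ on $[0,1]^{d+1}$.

*The alternatives.* Let $\chi$ be smooth and supported in $(-1,1)^d$, with $\chi(0)=1$. Put $p_0=\min(p,1-p)/2$. Let $\zeta$ be smooth, supported in $(-p_0,p_0)$ and equal to one on $[-p_0/2,p_0/2]$. Let $I=\{J\}$ if $d<s$, $I=\{0,\dots,J\}$ if $d=s$, and $I=\{0\}$ if $d>s$. For $x_0\in\Omega$ and a small $\theta>0$, define
$$\Delta(x,y)=\theta\sum_{j\in I}a_j\,\chi\Big(\frac{x-x_0}{h_j}\Big)\,\zeta\Big(\frac{y-p}{\ell_j}\Big),\qquad f=1-\partial_y\Delta .$$

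The terms of $\partial_y\Delta$ have disjoint supports in $y$, and $h_j\le\ell_j$. Hence $\|f-1\|_s\le C\theta$. For small $\theta$ and large $n$, the model is in $\mathcal P$, with $v=1$ and $\kappa=1$. Since $F(p|x_0)=p-\theta\sum_Ia_j$, we have
$$\xi_p(x_0)-p\ge\theta\psi_n/C. \tag{14}$$
Using $a_j^2h_j^d\ell_j=1/\bar n$, we also get
$$\int\Delta^2\le C\theta^2\sum_{i\le j\text{ in }I}a_ia_jh_i^d\ell_j\le\frac{C\theta^2}{\bar n}\sum_{i\le j\text{ in }I}\Big(\frac{\ell_j}{\ell_i}\Big)^{1/2}\le C\theta^2\,\frac{\log n}n .$$

*The divergence.* Before division by $\alpha$, the density of $(X,R,Z)$ is $\int_0^{1-r}f(x,r+t)\phi(z-t)\,dt$. By integration by parts, it differs from its reference value by
$$\Delta(x,r)\phi(z)-\int_0^{1-r}\Delta(x,r+t)\phi'(z-t)\,dt .$$
This vanishes for $r>(1+p)/2$. For smaller $r$, the reference value is at least $\frac{1-p}2\min_{0\le t\le1}\phi(z-t)$. Moreover,
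$$\int\frac{\max_{0\le t\le1}(\phi+|\phi'|)^2(z-t)}{\min_{0\le t\le1}\phi(z-t)}\,dz<\infty .$$
By the Cauchy–Schwarz inequality, the ratio of the two unnormalized densities has mean square distance at most $C\int\Delta^2$ from one, under the reference law. Its variance obeys the same bound. As $\alpha$ is bounded below, so does the chi-square divergence of the normalized laws. The Kullback–Leibler divergence for $n$ observations is thus at most $C\theta^2\log n$.

*Conclusion.* Let $x_0$ range over a grid in $\Omega$ of mesh $2h_J$. It has at least $n^{1/C}$ points. By (14), the corresponding quantile functions are $\theta\psi_n/C$ apart in the uniform norm. For small $\theta$, Fano's inequality [14, Ch. 2] gives the result. ∎

**Proof of Theorem 4.** We approximate the construction of Theorem 2 by bounded lifetimes. Let $X$ be uniform and independent of $Y$. Let $f_0$ be the density proportional to $\exp\{-1/(y(1-y))\}$ on $(0,1)$. The standard Gevrey bound $\|f_0^{(i)}\|_\infty\le C^{i+1}i^{2i}$ gives
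$$\int|\omega|^i\,|\hat f_0(\mathrm i\omega)|\,d\omega\le(Cm^2)^m,\qquad 0\le i\le m. \tag{15}$$

Put $m=\lceil\log n\rceil$, $j=s+2$, $\lambda=m^4$ and $\lambda_1=j\lambda/(2m-j)\asymp m^3$. Let $\chi$ be the function on $[0,\infty)$ with Laplace transform
$$\hat\chi(z)=2^j\Big(1-\frac j{2m}\Big)^{-m}\frac{z^{m-1}}{(z+\lambda_1)^m}\Big(\frac\lambda{z+\lambda}\Big)^j .$$
The leading constant is bounded in $m$. Direct computation gives
$$\hat\chi(\lambda)=1/\lambda,\qquad \hat\chi'(\lambda)=-1/\lambda^2. \tag{16}$$
Since $|\hat\chi(\mathrm i\omega)|\le C(1+\omega^2/\lambda^2)^{-j/2}$, Fourier inversion gives $\|\chi\|_s\le C\lambda^{s+1}$. We also have
$$|\hat\chi(\mathrm i\omega)|\le C|\omega|^{m-1}\lambda_1^{-m},\qquad |\hat\chi'(\mathrm i\omega)|\le Cm|\omega|^{m-2}\lambda_1^{-m}.$$
By (15), $\chi\star f_0$ and $(t\chi)\star f_0$ are therefore bounded by $(C/m)^m=O(n^{-2})$.

Let $e_\lambda(y)=e^{-\lambda y}\mathbf 1_{\{y\le1\}}$. By (16), $\chi-1$ and $t(\chi-1)$ annihilate $e^{-\lambda y}$. Applied to $e_\lambda$, they give $O(\lambda^{s+1}e^{-\lambda})=O(n^{-2})$.

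With $\theta=\lambda^{-s-2}$, consider the unnormalized densities on $[0,1]$
$$g=1,\quad f_Y=f_0+\theta e_\lambda\qquad\text{and}\qquad \tilde g=1-\theta\chi,\quad\tilde f_Y=f_0+\frac{\theta}{1-\theta}e_\lambda .$$
The preceding bounds show that
$$\|\tilde g\star\tilde f_Y-g\star f_Y\|_\infty+\|(t\tilde g)\star\tilde f_Y-(tg)\star f_Y\|_\infty=O(n^{-2}). \tag{17}$$

Normalize these densities and, given $(X,Y,T)$, let $Z$ be Bernoulli with mean $T$. Both models belong to $\mathcal P'$ for large $n$. Up to normalization, the density of $(R,Z)$ is $(tg)\star f_Y$ at $Z=1$ and $g\star f_Y-(tg)\star f_Y$ at $Z=0$. By (17), the laws of the two samples are at total variation distance $O(1/n)$.

The total masses of $f_Y$ and $\tilde f_Y$ differ by an amount of order $\theta^2/\lambda$. Up to an exponentially small term, this extra mass lies to the left of a fixed neighbourhood of the $p$th quantile of $f_0$. The two normalized dfs thus differ by order $\theta^2/\lambda$ on that neighbourhood. As the densities are bounded, the quantiles differ by at least $\lambda^{-2s-5}/C\asymp(\log n)^{-8s-20}$. The two-point bound [14, Ch. 2] completes the proof. ∎

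## References

[1] M. Asgharian, D.B. Wolfson, Asymptotic behavior of the unconditional NPMLE of the length-biased survivor function from right censored prevalent cohort data, Ann. Statist. 33 (2005) 2109–2131.

[2] R. Brookmeyer, M.H. Gail, Biases in prevalent cohorts, Biometrics 43 (1987) 739–749.

[3] J.-P. Kahane, Lectures on Mean Periodic Functions, Tata Institute, Bombay, 1959.

[4] I. Kotlarski, On characterizing the gamma and the normal distribution, Pacific J. Math. 20 (1967) 69–76.

[5] M. Lemdani, E. Ould-Saïd, N. Poulin, Asymptotic properties of a conditional quantile estimator with randomly truncated data, J. Multivariate Anal. 100 (2009) 546–559.

[6] B.Ya. Levin, Lectures on Entire Functions, Amer. Math. Soc., Providence, 1996.

[7] T. Li, Q. Vuong, Nonparametric estimation of the measurement error model using multiple indicators, J. Multivariate Anal. 65 (1998) 139–165.

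[8] D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, Mon. Not. R. Astron. Soc. 155 (1971) 95–118.

[9] J.H. McVittie, Analysis of Left-Truncated Right-Censored Survival Data with Uncertainty of Onset Times, M.Sc. thesis, McGill University, 2017.

[10] J.H. McVittie, D.B. Wolfson, D.A. Stephens, Parametric modelling of prevalent cohort data with uncertainty in the measurement of the initial onset date, Lifetime Data Anal. 26 (2020) 389–401.

[11] M.H. Neumann, Multivariate wavelet thresholding in anisotropic function spaces, Statist. Sinica 10 (2000) 399–431.

[12] S.M. Schennach, Estimation of nonlinear models with measurement error, Econometrica 72 (2004) 33–75.

[13] C.J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982) 1040–1053.

[14] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

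[15] B. van Es, G. Jongbloed, M. van Zuijlen, Isotonic inverse estimators for nonparametric deconvolution, Ann. Statist. 26 (1998) 2395–2406.

[16] D.V. Widder, The Laplace Transform, Princeton University Press, 1941.

[17] M. Woodroofe, Estimating a distribution function with truncated data, Ann. Statist. 13 (1985) 163–177.

[18] G. Xu, H. Liu, L. Tong, T. Kailath, A least-squares approach to blind channel identification, IEEE Trans. Signal Process. 43 (1995) 2982–2993.

[19] Y. Zhong, R.J. Cook, Measurement error for age of onset in prevalent cohort studies, Appl. Math. 5 (2014) 1672–1683.
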